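# Zero-Sum Polymatrix Games: Minmax by Deleting a Strategy

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Cai, Candogan, Daskalakis, and Papadimitriou that the Nash equilibria of a finite zero-sum polymatrix game are given by the optimal solutions of a linear program. The proof is one induction on the number of strategies, a one-sided form of Loomis's argument for two-person games. It uses no fixed point theorem, duality, separation, minmax theorem, or learning algorithm. Its only analytic ingredient is that a continuous function on a compact set attains its minimum.

## 1. Introduction.

In von Stengel's opinion, Loomis's inductive proof [9] of the minmax theorem "should be a standard textbook proof" [12, §5]. In this note we show that the idea behind it also works for many players, and that it becomes simpler in that setting.

In a *polymatrix game* the players sit at the nodes of a graph. Each player uses one strategy against all her neighbors and collects the sum of her payoffs from these two-person encounters. The game is *zero-sum* if the total payoff of all players is always zero; the individual encounters need not be zero-sum. Such games were studied by Bregman and Fokin [1], by Daskalakis and Papadimitriou [5] in the case of zero-sum edges, and by Cai and Daskalakis [4]. Cai, Candogan, Daskalakis, and Papadimitriou [3, Theorem 1] characterized their equilibria by a linear program that minimizes the sum of the players' best-response payoffs.

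The difficulty in that theorem is to show that the minimum is zero. The two proofs in [3] obtain this from Nash's theorem and from strong duality, respectively. We obtain it directly. If the sum is positive at some profile, then some player has a strategy that is not a best response. Delete that strategy, take an equilibrium of the smaller game by induction, and move slightly toward it. The sum goes down.

EXAMPLE 1. In matching pennies, player 1 wins one unit from player 2 if the coins agree, and loses one unit otherwise. If the players show heads with probabilities $a$ and $b$, their best-response payoffs add up to $|2a-1|+|2b-1|$. At $a=b=1$ the sum is $2$, and tails is not a best response for player 1. With that strategy deleted, the equilibrium is $a=1$, $b=0$. This is not an equilibrium of the full game. However, moving a fraction $\varepsilon\le 1/2$ of the way toward it lowers the sum to $2(1-\varepsilon)$.

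The step of discarding a slack constraint and perturbing toward the solution of a smaller game is due to Loomis, and was rediscovered by Owen [10]. A related move, toward an equilibrium of the game restricted to the current best responses, is used to construct solutions of best-response dynamics (Hofbauer and Sigmund [7]). Our contribution is the observation that, in a zero-sum polymatrix game, this step applied to a single linear program proves the whole theorem. The proof is in §2, and we compare it with the alternatives in §3.

## 2. The main result.

We keep the notation of [3].

DEFINITION 1. A *polymatrix game* $\mathcal G$ is given by:

- a graph with edge set $E$ on the set of players $V=\{1,\dots,n\}$;
- a finite nonempty strategy set $S_i$ for every player $i$;
- functions $p^{ij}:S_i\times S_j\to\mathbb R$ and $p^{ji}:S_j\times S_i\to\mathbb R$ for every edge $[i,j]\in E$.

At the pure profile $\bar s=(s_1,\dots,s_n)$, player $i$ receives $p_i(\bar s)=\sum_{j:[i,j]\in E}p^{ij}(s_i,s_j)$. The game is *zero-sum* if $\sum_i p_i(\bar s)=0$ for every $\bar s$.

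Let $\Delta$ be the set of mixed profiles, and let $y_i^s$ be the probability that $y\in\Delta$ gives to strategy $s$ of player $i$. Her expected payoff from playing $s$ against $y$ is

$$p_i(s,y_{-i})=\sum_{j:[i,j]\in E}\ \sum_{t\in S_j}p^{ij}(s,t)\,y_j^t,$$

which is linear in $y$. Her expected payoff at $y$ is the average $p_i(y)=\sum_{s\in S_i}y_i^s\,p_i(s,y_{-i})$. We write $p(y)=(p_1(y),\dots,p_n(y))$. In a zero-sum game, taking expectations gives

$$\sum_{i\in V}p_i(y)=0\qquad\text{for all }y\in\Delta. \tag{1}$$

A profile $y$ is a *Nash equilibrium* if $p_i(y)\ge p_i(s,y_{-i})$ for all $i$ and all $s\in S_i$. The linear program of [3] has variables $y\in\Delta$ and $w\in\mathbb R^n$:

$$\text{LP 1:}\qquad \min_{y,\,w}\ \sum_{i\in V}w_i\qquad\text{subject to}\quad w_i\ge p_i(s,y_{-i})\quad\text{for all } i\in V,\ s\in S_i .$$

We call the displayed inequality *constraint* $(i,s)$. The program always has an optimal solution. Indeed, for fixed $y$ the best choice is $w_i=\max_s p_i(s,y_{-i})$, and the sum of these maxima is continuous on the compact set $\Delta$.

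THEOREM 1 (Cai et al. [3]). *For every zero-sum polymatrix game, LP 1 has optimal value zero, and its optimal solutions are exactly the pairs $(y,p(y))$ in which $y$ is a Nash equilibrium.*

In particular, the profile in any optimal solution is an equilibrium, and every equilibrium extends to an optimal solution.

PROOF. Let $(y,w)$ be feasible. Averaging the constraints of player $i$ with weights $y_i^s$ gives $w_i\ge p_i(y)$. By (1), therefore, $\sum_i w_i\ge 0$, with equality exactly when $w=p(y)$. By definition, $(y,p(y))$ is feasible exactly when $y$ is a Nash equilibrium. So it suffices to show that the optimal value $v$ is zero.

Suppose not. Take a counterexample with $\sum_i|S_i|$ as small as possible, and let $(y,w)$ be optimal, so that $\sum_i w_i=v>0$. Some constraint $(k,r)$ is slack at $(y,w)$, since otherwise $w=p(y)$ and $v=0$. Player $k$ has a strategy other than $r$, since otherwise $w_k$ could be lowered.

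Delete $r$ from $S_k$. What remains is a smaller zero-sum polymatrix game, so its program has a feasible solution $(z,u)$ with $\sum_i u_i=0$. Regard $z$ as a point of $\Delta$ by setting $z_k^r=0$. Then $(z,u)$ satisfies every constraint of the original program except possibly $(k,r)$. For $0<\varepsilon<1$, consider

$$(1-\varepsilon)\,(y,w)+\varepsilon\,(z,u).$$

Its profile lies in $\Delta$. It satisfies every constraint other than $(k,r)$, because the constraints are linear and both endpoints satisfy them. For small $\varepsilon$ it also satisfies $(k,r)$, which is slack at $(y,w)$. It is then feasible with objective value $(1-\varepsilon)v<v$, a contradiction. Q.E.D.

**Remark.** No separate base case is needed. If every player has a single strategy, the second paragraph of the proof already gives a contradiction.

## 3. Comparison with other proofs.

The first paragraph of our proof is routine and appears in essence in [3]. The proofs differ in how they show that $v\le 0$.

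**Nash's theorem and duality.** The first proof in [3] takes an equilibrium from Nash's theorem. The second forms the dual program, bounds its value by zero, and invokes strong duality. Our two remaining paragraphs replace both the imported theorem and the work of applying it.

**The two-person minmax theorem.** The duality proof can be compressed. The function $B(x,y)=\sum_i p_i(x_i,y_{-i})$ is bilinear and vanishes when $x=y$. The minmax theorem for polytopes then gives

$$v=\min_{y\in\Delta}\max_{x\in\Delta}B(x,y)=\max_{x\in\Delta}\min_{y\in\Delta}B(x,y)\le\max_{x\in\Delta} B(x,x)=0 .$$

This is brief only because the difficulty lies in the cited result. For two players with payoff matrices $A$ and $-A$, the statement $v=0$ reads

$$\min_{y_2}\max_{s}\,(Ay_2)_s-\max_{y_1}\min_{t}\,(y_1^{T}A)_t=0,$$

which is von Neumann's theorem [11] itself. A complete proof along this route must therefore include a proof of minmax, for example Loomis's, or Voorneveld's by Fourier–Motzkin elimination [13]. The proof in §2 yields minmax as a special case.

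**Loomis's induction.** This is the closest earlier argument; see [12, §5] for a modern account. It works with two programs, one for the min-max value and one for the max-min value, and first proves an inequality between them. It then deletes a slack row or, in a mirror-image case, a slack column. The unknown value of the smaller game is compared with both original values, and one of these comparisons uses the perturbation step.

In §2 only the perturbation step survives. Deleting a strategy removes one constraint and one variable and leaves a program of the same kind, whose value is known in advance to be zero. There is thus no second program, no distinction between rows and columns, and no reduction from $n$ players to two.

**Dynamics.** Equilibria of zero-sum polymatrix games can also be obtained from no-regret learning [4]. That route needs a learning algorithm such as multiplicative weights [6], its regret bound, and a passage to the limit. For symmetric two-person games, Brown and von Neumann [2] use a sum of squares that decreases along the solutions of a differential equation. The proof in §2 needs no auxiliary function, derivative, or rate estimate, because the quantity that decreases is the objective of LP 1.

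## 4. Discussion.

Each hypothesis of the theorem has one role. The polymatrix structure makes the constraints linear, and the zero-sum condition gives (1). Both survive the deletion of a strategy. In particular, we never look at the game on an individual edge, so we do not need the transformation to constant-sum edges of [4] and [3, §4].

The induction proves that LP 1 is correct, and we do not propose it as an algorithm. As in [3], an equilibrium of a zero-sum polymatrix game with rational payoffs is computed in polynomial time by solving LP 1, for instance by Khachiyan's method [8].

## References

[1] Bregman LM, Fokin IN (1998) On separable non-cooperative zero-sum games. *Optimization* 44(1):69–84.

[2] Brown GW, von Neumann J (1950) Solutions of games by differential equations. Kuhn HW, Tucker AW, eds. *Contributions to the Theory of Games*, Vol. I (Princeton University Press, Princeton, NJ), 73–79.

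[3] Cai Y, Candogan O, Daskalakis C, Papadimitriou C (2016) Zero-sum polymatrix games: A generalization of minmax. *Math. Oper. Res.* 41(2):648–655.

[4] Cai Y, Daskalakis C (2011) On minmax theorems for multiplayer games. *Proc. 22nd ACM-SIAM Sympos. Discrete Algorithms, SODA '11* (SIAM, Philadelphia).

[5] Daskalakis C, Papadimitriou CH (2009) On a network generalization of the minmax theorem. *Proc. 36th Internat. Colloquium on Automata, Languages and Programming, ICALP '09* (Springer, Berlin).

[6] Freund Y, Schapire RE (1999) Adaptive game playing using multiplicative weights. *Games Econom. Behav.* 29(1–2):79–103.

[7] Hofbauer J, Sigmund K (2003) Evolutionary game dynamics. *Bull. Amer. Math. Soc.* 40(4):479–519.

[8] Khachiyan LG (1979) A polynomial algorithm in linear programming. *Soviet Math. Doklady* 20:191–194.

[9] Loomis LH (1946) On a theorem of von Neumann. *Proc. Natl. Acad. Sci. USA* 32(8):213–215.

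[10] Owen G (1967) An elementary proof of the minimax theorem. *Management Sci.* 13(9):765.

[11] von Neumann J (1928) Zur Theorie der Gesellschaftsspiele. *Math. Ann.* 100:295–320.

[12] von Stengel B (2024) Zero-sum games and linear programming duality. *Math. Oper. Res.* 49:1091–1108. arXiv:2205.11196.

[13] Voorneveld M (2024) Von Neumann's minimax theorem through Fourier-Motzkin elimination. Preprint, arXiv:2408.11504.
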